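# PPCP: A Short Proof of Optimality under Clear Preferences

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent with an incomplete map must plan over a belief state-space that is exponential in the number of unknowns. When every unknown has a clearly preferred value, the PPCP algorithm of Likhachev and Stentz instead runs small deterministic searches that forget favorable observations. Their main theorem says that the policy held at termination is optimal, provided some optimal policy never consults the same hidden variable twice. We give a short, self-contained proof. The optimal policy supplies an explicit function that no value written by PPCP can exceed, and checking this comes down to one inequality. We also prove termination when forgetting a favorable observation never lowers a state's initial estimate, as is the case for zero and distance-based estimates. An example shows that this proviso cannot simply be dropped. The optimality theorem does not need it.

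## Introduction

Planning with missing information is hard in general, but often the best value of each unknown is evident: a road is better open than closed. PPCP (Likhachev & Stentz 2006) exploits this by assembling a policy from A\*-like searches over the observable states alone. Its central guarantee, Theorem 5 of that paper, is that the final policy is optimal if some optimal policy never takes two actions governed by the same hidden variable in one execution.

The published development introduces two fixpoint equations, one for a single search ($g^*$) and one for a forgetful agent ($v^u$). It states that the estimates rise monotonically, that they stay below $v^u$, and that the final policy costs at most $v^u$. Optimality comes last, and the proofs are deferred to a separate report.

Our proof of optimality needs neither fixpoint, nor the fact that estimates rise. We group together the belief states that differ only in remembered good news. To each group we assign the least optimal cost among its members that the optimal policy visits. One application of the clear preference property shows that PPCP's estimates stay below this function, and the theorem follows.

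## The Motivating Problem

Consider a robot crossing a grid in which some cells may be blocked. A PPCP search remembers the cells found blocked, but treats a cell found free as unknown again. It may therefore charge the robot for a risk that has already been ruled out.

This obstructs the usual proof for heuristic search, which keeps every estimate below the optimal cost. Restricting that proof to the states of an optimal policy does not work directly either, because the searches read estimates at forgetful copies of those states, which the policy may never visit. We need a bound that covers a state and its copies together.

## Notations and Assumptions

The model is that of Likhachev and Stentz (2006).

**Belief states.** A belief state is a pair $X=[S(X);H(X)]$. The observable part $S(X)$ ranges over a finite set. The vector $H(X)$ gives, for each of finitely many hidden variables, either its value or the symbol $u$ (unknown). The variables are independent, and each has finitely many values, all of positive probability. Every variable is unknown at $X_{\rm start}$. Goal states are those with $S(X)=S_{\rm goal}$.

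**Actions.** Each observable state has finitely many actions, each governed by at most one hidden variable. The observable state, the action and the value of that variable determine the next observable state and a positive cost. Executing the action reveals the value.

We write $succ(X,a)$ for the resulting belief states, $P_{X,a}(Y)$ for their probabilities and $c(X,a,Y)$ for their costs. An execution that does not reach a goal has infinite cost. The minimum expected cost from $X$ is $v^*(X)\in[0,\infty]$. A state is *on* a policy if the policy reaches it from $X_{\rm start}$ with positive probability.

**Clear preferences.** Each variable has a preferred value $b$. If the variable of $a$ is unknown at $X$, let $X\cdot a$ be the outcome that reveals $b$. Otherwise let $X\cdot a$ be the only outcome. Put $c(X,a)=c(X,a,X\cdot a)$. Preferences are clear if, for all $X$, $a$ and $Y\in succ(X,a)$,

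$$c(X,a)+v^*(X\cdot a)\le c(X,a,Y)+v^*(Y).\tag{1}$$

We assume this throughout.

**Forgetting.** Let $X^u$ be $X$ with every $b$ replaced by $u$, and write $X\sim X'$ if $X^u=X'^u$. We say that $a$ *recalls* at $X$ if its variable is known to equal $b$ at $X$. Two facts follow directly from the definitions.

- **(F1)** If $X\sim X'$, then $X\cdot a\sim X'\cdot a$ and $c(X,a)=c(X',a)$. Also $H((X\cdot a)^u)=H(X^u)$.
- **(F2)** If $a$ does not recall at $X$, its variable, if any, has the same status at $X$ and $X^u$. So there is a bijection $Y\mapsto Y'$ from $succ(X,a)$ to $succ(X^u,a)$ that preserves probabilities and costs. It satisfies $Y'\sim Y$, and $Y'=Y^u$ whenever $Y\ne X\cdot a$.

**Routes and initial estimates.** A *route* from $X$ is a sequence of steps $X_{j+1}=X_j\cdot a_j$ that starts at $X_0=X$ and ends at its first goal state $X_k$. Let $d(X)$ be the least total cost of a route from $X$. Minima and infima over empty sets are $\infty$. The initial estimates are required to satisfy $0\le v_0\le d$.

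Likhachev and Stentz bound $v_0$ by the distance to the goal when all variables equal $b$. This implies $v_0\le d$, even if "all" includes the variables already known to have other values. To see this, let $D_W$ denote distance to the goal under a complete assignment $W$, and obtain $W'$ from $W$ by changing one variable to $b$. Take a shortest path under $W$.

- If the path never uses that variable, it has the same cost under $W'$.
- Otherwise, let $s$ be the state of its first use. The part before $s$ is unaffected. Applying (1) at $s$, with only that variable unknown, gives $D_{W'}(s)\le D_W(s)$.

Hence $D_{W'}\le D_W$. By repetition, the all-$b$ distance is at most every $D_W$. Finally, $d(X)=D_W(S(X))$, where $W$ is $H(X)$ with each $u$ replaced by $b$.

## Algorithm

We first restate PPCP and then prove its properties.

### Planning via Repeated Searches

PPCP keeps a table $v$ of estimates, initially $v_0$, and pointers $besta$, initially undefined, that define its current policy. If the cost remaining after the preferred outcome is $t$, it values action $a$ at

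$$Q_v(X,a;t)=\sum_{Y\in succ(X^u,a)}P_{X^u,a}(Y)\,\max\{c(X^u,a,Y)+v(Y),\ c(X,a)+t\}.$$

This quantity depends on $X$ only through $X^u$. It is nondecreasing in $v$ and in $t$, and

$$Q_v(X,a;t)\ge c(X,a)+t.\tag{2}$$

The search for a pivot $X_p$ fixes $s_p=S(X_p)$ and $K=H(X_p^u)$. Its graph has an edge from $s$ to $s'=S([s;K]\cdot a)$ for each action $a$ at $s$. Its heuristic is nonnegative and consistent: $heur(s_p)=0$, and $heur(s')\le heur(s)+c([s;K],a)$ on every edge.

A non-goal state $X$ is *underestimated* if, for $a=besta(X)$,

$$v(X)<\sum_{Y\in succ(X,a)}P_{X,a}(Y)\,\bigl(c(X,a,Y)+v(Y)\bigr).$$

The right side is read as $\infty$ if $X$ has no pointer.

```
ComputePath(Xp)
 1  g(s) = ∞ for all s;  g(Sgoal) = 0;  OPEN = {Sgoal}
 2  while g(sp) > least priority g(s) + heur(s) in OPEN
 3     remove a state s' of least priority from OPEN   (expand s')
 4     for each edge from s to s', with action a
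 5        if g(s) > Q_v([s;K], a; g(s'))
 6           g(s) = Q_v([s;K], a; g(s'));  besta(s) = a;  put s in OPEN

UpdateMDP(Xp)
 7  if g(sp) = ∞:  v(Xp) = v(Xp^u) = ∞;  erase besta(Xp);  return
 8  X = Xp
 9  while X is not a goal state
10     v(X) = v(X^u) = g(S(X));  besta(X) = besta(S(X));  X = X·besta(X)

Main()
11  Xp = Xstart
12  repeat
13     ComputePath(Xp);  UpdateMDP(Xp)
14     if no state on the current policy is underestimated, stop
15     Xp = any underestimated state on the current policy
```

The original pseudocode leaves a failed search unspecified. Line 7 covers that case and has no effect on runs whose searches all succeed.

### Theoretical Properties

Give a route $X_0,\dots,X_k$ the *$v$-price* $t_0$, where

$$t_k=0,\qquad t_j=Q_v(X_j,a_j;t_{j+1}).$$

Let $G_v(X)$ be the infimum of the $v$-prices of routes from $X$. Then $G_v$ is nondecreasing in $v$, and $G_v\ge d$ by (2). By (F1), $G_v(X)=G_v(X^u)$, and routes from $[s;K]$ correspond to paths from $s$ to $S_{\rm goal}$ in the search graph.

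The first theorem is the usual correctness argument for A\*, with prices in place of lengths.

**Theorem 1.** *Each iteration of Main halts. If it begins with table $v$, every value it writes at a belief state $Y$ equals $G_v(Y)$. Unless the search fails, UpdateMDP follows a route with no repeated observable state, and each step $X\to X\cdot a$ satisfies*

$$G_v(X)=Q_v(X,a;G_v(X\cdot a)).\tag{3}$$

*Proof.* Identify $s$ with $[s;K]$. Every finite $g$-value is the price of a route, so $g\ge G_v$. We claim that $g(s)=G_v(s)$ when $s$ is about to be expanded, and when $s=s_p$ and the loop exits. In both cases $heur(s)$ is finite and no priority in OPEN is below $g(s)+heur(s)$.

Suppose that a route $s=s_0,\dots,s_k$ has price $t_0<g(s)$. Take the least $j$ with $g(s_j)\le t_j$. It exists because $g(s_k)=0$, and it is positive. The state $s_j$ is in OPEN, since expanding it with its present value would have made $g(s_{j-1})\le t_{j-1}$. But (2) and consistency give

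$$g(s_j)+heur(s_j)\le t_j+heur(s_j)\le t_0+heur(s)<g(s)+heur(s),$$

a contradiction. This proves the claim.

An expanded state thus has its final value and never returns to OPEN, so the search halts. If it fails, then $G_v(X_p)=g(s_p)=\infty$, which is what line 7 writes.

Otherwise, note that each pointer $a=besta(s)$ set by this search leads to an expanded state $s'$ with $g(s)=Q_v(s,a;g(s'))>g(s')$. So the pointers lead from $s_p$ to the goal without repetition, through states where $g=G_v$. ∎

Call a function $w$ from belief states to $[0,\infty]$ a *ceiling* if every non-goal $X$ with $w(X)<\infty$ has an action $a$ such that

$$Q_w(X,a;w(X\cdot a))\le w(X).\tag{4}$$

**Theorem 2.** *If $w$ is a ceiling, then $v\le w$ throughout the run.*

*Proof.* From a state $X$ with $w(X)<\infty$, repeatedly take the preferred outcome of an action satisfying (4). By (2), $w$ strictly decreases at each step, so this produces a route. By backward induction along it, its $w$-price is at most $w(X)$. Hence $G_w\le w$.

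Initially $v_0\le d\le G_w\le w$. While $v\le w$, every value written at a state $Y$ is $G_v(Y)\le G_w(Y)\le w(Y)$. ∎

The next theorem concerns termination. The proof of optimality does not use it.

**Theorem 3.** *The estimates never decrease and change only finitely often. If $v_0(X)\le v_0(X^u)$ for all $X$, in particular if $v_0(X)$ depends only on $S(X)$, then PPCP terminates.*

*Proof.* Initially $v\le d\le G_v$. If $v\le G_v$, then by Theorem 1 the next table $v'$ satisfies $v\le v'\le G_v\le G_{v'}$. So the estimates never decrease, and $v\le G_v$ at the start of every iteration.

Let the *rank* of a state be the number of variables known to have a value other than $b$. Rank is constant along a route and is unchanged by forgetting. In (3), the term for the preferred outcome reads the estimate $v(X^u\cdot a)\le G_v(X\cdot a)$, so its maximum is attained by the second argument. All other terms read estimates of the next higher rank.

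A finite value written at rank $r$ is therefore determined by a repetition-free route and the current estimates at rank $r+1$. There are finitely many such routes. By downward induction on rank, each estimate takes finitely many values. Being nondecreasing, it changes finitely often.

Now assume the condition on $v_0$. The inequality $v(Y)\le v(Y^u)$ persists, because every write to $Y$ is copied to $Y^u$ and estimates never decrease. Consider the iterations after the last one that changes $v$. Call a state *settled* once one of these iterations sets or erases its pointer.

We show that a settled state $X$ is not underestimated. If its pointer was last erased, then $v(X)=\infty$. Otherwise (3) gives $v(X)=Q_v(X,a;v(X\cdot a))$ for $a=besta(X)$, and there are two cases.

- If $a$ recalls at $X$, its only outcome is $X\cdot a$, and (2) suffices.
- If not, index the terms of $Q_v$ by $Y\in succ(X,a)$, using (F2). The maximum for $Y=X\cdot a$ is at least $c(X,a)+v(X\cdot a)$. Each other maximum is at least $c(X,a,Y)+v(Y^u)\ge c(X,a,Y)+v(Y)$.

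So each pivot chosen on line 15 is unsettled, and its iteration settles it. There are finitely many states, so the run ends. ∎

**Theorem 4.** *When PPCP terminates, its policy has expected cost at most $v(X_{\rm start})$, and hence at most $w(X_{\rm start})$ for every ceiling $w$.*

*Proof.* We may assume $v(X_{\rm start})<\infty$. No state on the policy is underestimated. So each non-goal state on it with a finite estimate has a pointer, and its successors have finite estimates. The policy is therefore defined at every non-goal state it reaches.

Let $X_n$ be the state and $C_n$ the accumulated cost after $n$ steps, stopping at a goal. Induction gives $E[C_n+v(X_n)]\le v(X_{\rm start})$. Drop the nonnegative term $v(X_n)$ and let $n\to\infty$. Step costs have a positive minimum, so the resulting bound also shows that a goal is reached almost surely. The last assertion is Theorem 2. ∎

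This includes the original bound by $v^u$. That function is zero at goals and elsewhere satisfies $v^u(X)=\min_a Q_{v^u}(X,a;v^u(X^u\cdot a))$. It depends only on $X^u$, so by (F1) it is a ceiling.

The main theorem comes from a different ceiling.

**Theorem 5.** *Suppose some optimal policy $\pi^*$ never takes two actions governed by the same hidden variable in one execution. More generally, suppose only that $\pi^*(Z)$ does not recall at $Z$ for any non-goal state $Z$ on $\pi^*$. Then the policy held by PPCP when it terminates is optimal.*

*Proof.* The first hypothesis implies the second, since a variable becomes known only through an action that it governs. We may assume $v^*(X_{\rm start})<\infty$, as otherwise there is nothing to prove. Then $\pi^*$ is optimal from each state on it, because a better continuation from such a state would lower the cost from $X_{\rm start}$. Define

$$w(X)=\min\{v^*(Z): Z\text{ is on }\pi^*,\ Z\sim X\}.$$

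We check that $w$ is a ceiling. Let $X$ be a non-goal state with $w(X)<\infty$. Choose $Z$ attaining the minimum, and put $a=\pi^*(Z)$. Every $Y\in succ(Z,a)$ is on $\pi^*$, so $w(Y')\le v^*(Y)$ for all $Y'\sim Y$. Since $X^u=Z^u$ and $a$ does not recall at $Z$, (F1) and (F2) give

$$\begin{aligned}
Q_w(X,a;w(X\cdot a))
&\le\sum_{Y}P_{Z,a}(Y)\max\{c(Z,a,Y)+v^*(Y),\ c(Z,a)+v^*(Z\cdot a)\}\\
&=\sum_{Y}P_{Z,a}(Y)\bigl(c(Z,a,Y)+v^*(Y)\bigr)\\
&=v^*(Z)=w(X).
\end{aligned}$$

The second line is the clear preference property (1), and the third is the optimality of $\pi^*$ from $Z$.

Thus $w$ is a ceiling. By Theorem 4, the final policy costs at most $w(X_{\rm start})\le v^*(X_{\rm start})$. ∎

## Example

The original paper asserts termination under an upper bound on $v_0$ alone. The initializations it uses, zero and Manhattan distance, satisfy the extra condition of Theorem 3. The following instance shows that the upper bound alone is insufficient when pivots may be chosen freely.

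There are two hidden variables, each equal to $b$ or $n$ with probability $1/2$. Each non-goal state has one action.

| State | Variable | Outcome |
|---|---|---|
| $s_0$ | $h_1$ | $s_1$ at cost 1 if $b$; goal at cost 4 if $n$ |
| $s_1$ | $h_2$ | goal at cost 1 if $b$; $s_2$ at cost 1 if $n$ |
| $s_2$ | none | goal at cost 1 |

Preferences are clear: (1) compares 1 with 2 at $s_1$, and at most 3 with 4 at $s_0$. Start at $s_0$. Let $v_0([s_2;b,n])=1$, which is that state's distance to the goal, and let all other estimates be zero.

The first search reads $v([s_2;u,n])=0$ and finds $g(s_1)=1$. The update puts $X=[s_1;b,u]$ on the policy with $v(X)=1$. This state is underestimated, since

$$1<\tfrac12\cdot1+\tfrac12(1+1).$$

An iteration with pivot $X$ again finds $g(s_1)=1$ and changes nothing, so line 15 may select $X$ forever.

This does not affect Theorem 5, which covers every terminating run for every $v_0$ allowed in the original paper. Its proof uses the stopping test but nothing about the choice of pivots.

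## Related Work

The algorithm and its optimality theorem are due to Likhachev and Stentz (2006; 2009). So are the statements that estimates rise, that updated states are not underestimated, and that $v(X_{\rm start})$ bounds the final cost. Our $G_v$ describes their $g^*$ in terms of routes, and ceilings relax their equation for $v^u$ to an inequality. The weaker hypothesis in Theorem 5 matches their informal description of the result. We recall it from the journal version and do not claim it as new. Chatterjee, Kusnur, and Likhachev (2021) develop a faster variant with bounded suboptimality.

We did not have access to the separate report containing the original proofs, or to the full text of the journal version. Our comparison is therefore with the chain of results in the conference paper. We know of no other proof of the theorem.

The supporting techniques are standard. Theorem 1 adapts the A\* argument of Hart, Nilsson, and Raphael (1968). Best-first search with monotone non-additive costs was treated by Knuth (1977) and, with heuristics, by Felzenszwalb and McAllester (2007), whose Theorem 2 has essentially the same proof. Bounding costs by Bellman inequalities is classical for stochastic shortest paths (Bertsekas & Tsitsiklis 1991). Repairing inconsistent states on the current policy is the scheme analyzed by Bonet and Geffner (2003). The observation that a free cell cannot worsen a plan was used by Ferguson, Stentz, and Thrun (2004).

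What this paper adds is the explicit ceiling that reduces optimality to a single inequality, the rank argument for termination, and the example.
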